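\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cch}{C_{\mathrm{ch}}}
\newcommand{\Dsh}{D_{\mathrm{Sh}}}
\newcommand{\pch}{p_{\mathrm{ch}}}
\newcommand{\eps}{\varepsilon}

\title{Remote Inference with Clocked Noisy Logic:\\
Exact Distortion Limit and Gate-Budget Exponent at Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver whose decisions come from noisy gates cannot reach Shannon's distortion limit $\Dsh$. We find the limit that replaces it for clocked receivers at low noise. The task is to infer equiprobable bits from finite-alphabet observations across a discrete memoryless channel. Each gate computes an arbitrary function of at most $K$ wires, with $K\ge3$ odd, and flips its output independently with probability $0<\delta\le10^{-3}$. Each decision is one gate output, and the last $d$ stages of the receiver are layered, with arbitrary width and fan-out. We prove that the distortion is at least $\nu_d+(1-2\nu_d)\Dsh$, where $\nu_d$ is the error of von Neumann's majority tree of depth $d$. The bound is tight for every $d$ if a reliable front end is allowed, and as $d\to\infty$ with no reliable component. It rests on an extremal theorem: no layered circuit carries a bit to one output wire more reliably than the majority tree. We also find the cost of approaching the limit. With $m$ gates per sample and at least $3\log_Km$ layered stages, the least excess distortion is $m^{-\gamma}$ up to a polylogarithmic factor, for an explicit $\gamma$. For $K=3$, $\gamma=1+2\log_3(1/(6\delta))$. Non-layered circuits, even fan-in and larger noise remain open.
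\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{hannon's} theory gives an exact answer to the question of how well a source can be reproduced across a noisy channel. That answer presumes a decoder that never malfunctions. If each logic gate of the decoder can fail, some distortion is added however much redundancy is spent, because the last gates have nothing after them to correct their errors. This paper determines how much.

\paragraph{The open benchmark}
Liu, Ma, and Tafazolli~\cite{LMT} study remote inference with a budget of $m$ unreliable operations per sample. For receivers made of noisy gates they give a converse in terms of budget and depth, and they leave a matching characterization open. With fan-in $K$, flip probability $\delta$ and $K(1-2\delta)^2\ge1$, their converse reads
\begin{equation}
R_{X|Y}(D)\le\min\{n\Cch,\ m(1-h_2(\delta))\},
\label{eq:source}
\end{equation}
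where $R_{X|Y}$ is the indirect rate--distortion function, $n\Cch$ is the channel capacity per sample, and $h_2$ is the binary entropy. Once $m$ exceeds a constant, \eqref{eq:source} is the same as the converse for a reliable receiver.

\paragraph{Problem setup and questions}
A reliable encoder observes noisy versions of independent fair bits. The receiver must put its estimate of each bit on one wire. We ask (i) what the least distortion is with an unlimited number of noisy gates, and (ii) how fast that value can be approached as $m$ grows. The difficulty is fan-out. When a gate feeds several others, their errors become dependent, and a designer might hope to arrange the dependence so that the inputs of a later vote seldom fail together.

\paragraph{Scope clarification}
All results assume odd $K\ge3$ and $0<\delta\le10^{-3}$. The converses assume that the final stages of the receiver are \emph{clocked}: a gate reads only the preceding layer, so keeping a bit for one more cycle costs a noisy gate. The model of~\cite{LMT} also allows non-layered circuits and a reliable function of the gate outputs as the final estimate. We do not settle the first variant. We exclude the second, since such a readout could do the decoding itself.

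\subsection{Related Work and Positioning}

\paragraph{Noisy computation: formulas versus circuits}
The majority recursion and its fixed point are due to von Neumann~\cite{vN}. Hajek and Weller~\cite{HW} and Evans and Schulman~\cite{ES03} showed that it determines the noise threshold of formulas of odd fan-in. In a formula, the inputs of a gate have independent noise. Makur, Mossel, and Polyanskiy~\cite{MMP} proved a corresponding single-vertex converse for almost all random layered graphs with noisy edges. For arbitrary wiring, the signal-decay and percolation bounds of~\cite{ES99,PW} apply, but they are not tight. At low noise the percolation bound gives an error floor $\delta+O(\delta^K)$, whereas the majority tree has floor $\delta+\Theta(\delta^{(K+1)/2})$. We know of no earlier exact determination of the floor for layered circuits with arbitrary gates and wiring. Our result does not determine their noise threshold.

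\paragraph{Faulty decoding and noisy receivers}
Taylor~\cite{Taylor} and Varshney~\cite{Varshney} analyze the residual error of particular correcting networks and iterative decoders. Dobrushin and Tsybakov~\cite{DT} and Wolf and Ziv~\cite{WZ} treat a reliable decoder followed by a prescribed noisy channel. Our limit has the form given by such a model, but the final channel is the outcome of an optimization over circuits.

\paragraph{Tools}
The converse uses a correlation inequality of Gladkov~\cite{Gladkov}. We keep a remainder term in his argument. The constructions use von Neumann multiplexing, as developed in~\cite{DO,Pippenger}, and polar codes~\cite{Arikan,MHU}.

\subsection{Contributions}
The following statements are under the assumptions above.

\paragraph{Optimality of recursive majority}
Theorem~\ref{thm:majority} shows that every layered circuit of depth $d$ delivers a fair bit to one wire with error at least $\nu_d$, the error of the majority tree. The noise range does not depend on depth, width or $K$. Theorem~\ref{thm:width} shows that a nearly optimal circuit must be nearly as wide as the tree close to its output.

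\paragraph{Exact distortion limit}
Theorem~\ref{thm:limit} shows that the optimal distortion with $d$ clocked stages and an arbitrary front end is $\nu_d+(1-2\nu_d)\Dsh$. Its limit $D_\infty$ as $d\to\infty$ is approached by receivers that are noisy and clocked throughout.

\paragraph{Gate-budget law}
For receivers with budget $m$ and at least $3\log_Km$ clocked stages, Theorem~\ref{thm:budget} shows that the least distortion is $D_\infty+m^{-\gamma+o(1)}$, with $\gamma$ given in~\eqref{eq:recursion}. No reliable component is needed to attain it. For data transmission below capacity over a binary symmetric channel (BSC) noisier than the floor, Corollary~\ref{cor:ber} gives the same law for fully clocked decoders of any depth.

\subsection{Paper Outline}
Section~\ref{sec:model} defines the model. Section~\ref{sec:majority} proves the two theorems on layered circuits. Section~\ref{sec:limits} derives the distortion limit and the budget law, and Section~\ref{sec:examples} gives examples. The appendices contain two ingredients of the achievability proof.

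\section{Model and Receiver Taxonomy}
\label{sec:model}

\subsection{Source, Channel, and Task Distortion}
The pairs $(X_t,Y_t)$, $1\le t\le T$, are i.i.d., with $X_t$ a fair bit and $Y_t$ in a finite alphabet. An unrestricted encoder maps $Y^T$ to at most $nT$ inputs of a memoryless channel with finite alphabets, no cost constraint and capacity $\Cch$. The blocklength $T$ is free. The distortion and its Shannon limit are
\[
D=\frac1T\sum_{t=1}^T\PP(\hat X_t\ne X_t),
\qquad
\Dsh=\min_{P_{V|Y}:\ I(Y;V)\le n\Cch}\PP(V\ne X),
\]
where $V$ is binary. By the indirect source--channel coding theorem~\cite{DT,Berger}, $\Dsh$ is the infimum of $D$ over all encoders and reliable, possibly randomized, receivers. We assume $\Dsh<1/2$.

\subsection{Noisy Logic and Receiver Architectures}

\begin{assumption}[Standing gate model]
Let $K=2k+1\ge3$ and $0<\delta\le10^{-3}$. A gate applies a Boolean function of its own to at most $K$ wires. The result is its \emph{intended value}. Its output is the intended value flipped with probability $\delta$, independently of everything else. Fan-out is unlimited.
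\end{assumption}

A \emph{layered circuit of depth $d$} has input wires in layer $0$ and gates in layers $1,\dots,d$. A gate in layer $j$ reads only layer $j-1$.

\begin{definition}[Clocked receiver]
A \emph{receiver with $d$ clocked stages} consists of a front end, which maps the channel outputs to a binary vector $U$, possibly at random, and a layered circuit of depth $d$ with input $U$. Each $\hat X_t$ is the output of a gate in layer $d$. The receiver has \emph{budget} $m$ if it contains at most $mT$ noisy gates in total.
\end{definition}

Channel output symbols have fixed binary labels. Table~\ref{tab:classes} names three classes of receivers, each contained in the one above it.

\begin{table}[h]
\centering
\caption{Receiver classes.}
\label{tab:classes}
\begin{tabular}{ll}
\toprule
Class & Front end\\
\midrule
General & Arbitrary; reliable processing is free\\
Fully noisy & A circuit of noisy gates, not necessarily layered, reading the labels\\
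Fully clocked & No computation; $U$ is the list of labels\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation and the Majority Recursion}
The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $K$, $\delta$, $n$, the source and the channel. In Section~\ref{sec:majority} they depend only on $K$ and $\delta$.

Put $\theta=1-2\delta$. For $x\in[0,1]^K$, let $\Phi(x)$ be the error probability of a noisy majority gate whose inputs are wrong independently with probabilities $x_1,\dots,x_K$. The function $\Phi$ is multilinear and nondecreasing. With $\phi(p)=\Phi(p,\dots,p)$, define
\begin{equation}
\nu_0=0,\quad \nu_{j+1}=\phi(\nu_j),\quad \nu=\lim_j\nu_j,\quad
\lambda=\phi'(\nu),\quad \gamma=1+2\log_K\frac1\lambda .
\label{eq:recursion}
\end{equation}
Thus $\nu_j$ increases with $j$, and a majority tree of depth $j$ acts on its input bit as a BSC$(\nu_j)$. Write
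\[
D_d=\nu_d+(1-2\nu_d)\Dsh,\qquad
D_\infty=\nu+(1-2\nu)\Dsh,\qquad
\eps_\tau=(\lambda^2/K)^\tau=K^{-\gamma\tau}.
\]
At $(p,\dots,p)$, the derivatives $\partial_1\Phi$ and $\partial_1\partial_2\Phi$ are
\[
a(p)=\theta\binom{2k}{k}\big(p(1-p)\big)^k,
\qquad
b(p)=\frac{1-2p}{2p(1-p)}\,a(p),
\]
so $\phi'=Ka$ and $\phi''=K(K-1)b$. In general, $\partial_i\Phi$ is $\theta$ times the probability that the other $2k$ inputs tie. The arithmetic--geometric mean inequality over the $\binom{2k}{k}$ tie patterns gives
\begin{equation}
\partial_i\Phi(x)\ge a(p)\qquad\text{if }x_l\in[p,1-p]\text{ for all }l\ne i.
\label{eq:tie}
\end{equation}
Finally, set $z=(\delta(1-\delta))^k$, $\kappa=z/4$, $\alpha=a(\delta)$ and $\mu=2\alpha/3$.

\begin{lemma}[Numerical estimates]
\label{lem:numbers}
We have $\nu\le1.005\delta$, $K\alpha\le\lambda\le1.01K\alpha$, and
\[
\lambda\le40K^{-8},\qquad \nu-\nu_j\le\nu\lambda^j,\qquad
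\lambda^2\le\mu^{3/2},\qquad K^2\delta\lambda^2\le\kappa .
\]
\end{lemma}

\begin{proof}
A union bound gives $\phi(p)\le\delta+p(4p)^k$. Hence $\phi(p)\le p$ at $p=\delta(1+1/(200k))$, so $\nu\le p$ and $\alpha\le a(\nu)\le e^{1/200}\alpha$. It follows that $K^8\lambda\le1.01K^9\binom{2k}{k}10^{-3k}$, which decreases in $k$ and is below $40$ at $k=1$. The bound on $\nu-\nu_j$ holds because $\phi'\le\lambda$ on $[0,\nu]$. For the last two claims, $\lambda^4/\mu^3\le(1.515K)^3\lambda<1$ and $K^2\delta\lambda^2/z\le1.03K^4\delta(16\delta)^k<1/4$.
\end{proof}

\section{Optimality of Recursive Majority Among Layered Circuits}
\label{sec:majority}

Fix a layered circuit and two input vectors $u_0,u_1$. In this section $X$ is a fair bit and the input is $u_X$. A value is \emph{wrong} if it differs from $X$, and $e(g)$ is the probability that the output of gate $g$ is wrong.

Complementing a gate and undoing the complement in the gates that read it changes no other gate. We may therefore \emph{orient} the circuit so that $e(g)\le1/2$ for every gate. The \emph{slack} of a gate in layer $j$ of the oriented circuit is
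\[
\sigma(g)=e(g)-\nu_j .
\]

\subsection{The Cost of a Non-Majority Gate}

\begin{definition}[Regular gate]
In the oriented circuit, a gate in layer $1$ is \emph{regular} if its intended value is $X$. A gate in a later layer is regular if it computes the majority of $K$ distinct gates. All other gates are \emph{irregular}.
\end{definition}

\begin{lemma}[Slack of an irregular gate]
\label{lem:irregular}
If $g$ is irregular, then $\sigma(g)\ge\kappa$.
\end{lemma}

\begin{proof}
An irregular gate in layer $1$ has error $1/2$. Let $g$ lie in layer $j\ge2$.

Suppose first that $g$ is not a majority of $K$ literals of distinct gates. For $x=0,1$, draw the vector $y_x$ of intended values of its distinct inputs from the law given $X=x$. Then $e(g)=\delta+\theta\,\E P$, where $P$ is the error of the function of $g$ as a test between $y_0$ and $y_1$ observed through a BSC$(\delta)$. Let $P_0$ be the error of a majority vote on $K$ such observations of a bit, so that $\delta+\theta P_0=\nu_2$.

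If $y_0,y_1$ differ in at most $2k$ places, then $P$ is at least the optimal error with $2k$ observations, namely $P_0+\frac\theta2\binom{2k}{k}z$. If they differ in $K$ places, the optimal test is a majority of literals and has error $P_0$. Each point at which $g$ departs from that test adds at least $\theta z/2$. In both cases
\begin{equation}
e(g)\ge\nu_2+\theta^2z/2 .
\label{eq:irregular}
\end{equation}

Suppose next that $g$ is such a majority, with some literal negated. By the orientation, the intended value of that literal is wrong with probability at least $1/2$. Given $X$ and the intended values of its inputs, $g$ errs with probability $\Phi(x)$ for some $x\in\{\delta,1-\delta\}^K$. This is always at least $\nu_2$, and is at least $\nu_2+\theta\alpha$ when the intended value of that literal is wrong. So \eqref{eq:irregular} holds again.

The lemma follows because $\nu_j-\nu_2\le\nu\lambda^2\le\kappa/8$.
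\end{proof}

\subsection{A Correlation Inequality With Remainder}
For $K=3$, positive correlation of the input errors does not by itself bound the error of a vote from below, because the triple intersection enters with a negative sign. The next lemma supplies the bound we need. The quadratic form in its proof, and the computation of its sign, are from Gladkov~\cite[Theorem~2.1]{Gladkov}.

\begin{lemma}[Two simultaneous events]
\label{lem:correlation}
Let $F_1,\dots,F_K\in\{0,1\}$ be nondecreasing functions of finitely many independent real random variables, with $\PP(F_i=1)\ge\rho\ge0$. Let $(\omega_h)_{h\in H}$ be some of these variables, each $\mathrm{Bern}(\delta)$, and let $\iota\ge0$. Suppose that for each $h\in H$ there are two indices $i$ with the following property: given any values of $(\omega_{h'})_{h'\in H\setminus\{h\}}$, changing $\omega_h$ from $0$ to $1$ raises the conditional probability of $F_i=1$ by at least $\iota$. Then, with $|F|=\sum_iF_i$ and $A=\PP(|F|\ge2)$,
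\[
\big(1+K^2\rho+2|H|\iota\big)A\ \ge\ \binom K2\rho^2+\delta(1-\delta)|H|\iota^2 .
\]
\end{lemma}

\begin{proof}
Let $B=\PP(|F|=0)$, let $c_i$ be the probability that only $F_i$ equals $1$, and put
\[
Q(A,B,c_1,\dots,c_K)=AB-\sum_{i<l}c_ic_l .
\]
Reveal the independent variables one at a time, starting with those indexed by $H$. The vector of conditional probabilities of these $K+2$ events is a martingale. It ends at a coordinate vector, where $Q=0$. Since $Q$ is a quadratic form, its initial value is the sum of $\E[-Q(\Delta)]$ over the increments $\Delta$. Given the past, each term is half the expected value of $-Q$ at the difference of the vectors produced by two independent values of the next variable.

Fix two such values and move from the smaller to the larger, using the same later variables. Let $u_i$ be the probability of passing from $|F|=0$ to ``only $F_i$'', let $v_i$ be that of passing from ``only $F_i$'' to $|F|\ge2$, and let $w$ be that of passing from $|F|=0$ to $|F|\ge2$. No other passage between the events is possible. The value of $-Q$ at the difference is
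\begin{align*}
&\Big(w+\sum_iv_i\Big)\Big(w+\sum_iu_i\Big)+\sum_{i<l}(u_i-v_i)(u_l-v_l)\\
&\qquad=w\Big(w+\sum_i(u_i+v_i)\Big)+\sum_iu_iv_i+\sum_{i<l}(u_iu_l+v_iv_l)
\ \ge\ \sum_{i<l}u_iu_l .
\end{align*}
So every increment contributes a nonnegative amount.

Let $A_h$ be the conditional probability of $|F|\ge2$ just before $\omega_h$ is revealed. If raising $\omega_h$ turns $F_i$ on, then either the passage is counted by $u_i$ or it ends with $|F|\ge2$. Hence $u_i\ge(\iota-A_h/\delta)^+$ for the two indices in the hypothesis, and their product is at least $\iota^2-2\iota A_h/\delta$. As $\E A_h=A$, this increment contributes at least $\delta(1-\delta)\iota^2-2\iota A$.

Finally, $c_i\ge(\rho-A)^+$, so the initial value of $Q$ is at most $A-\binom K2(\rho^2-2\rho A)$. Comparing the two bounds proves the lemma.
\end{proof}

\subsection{The Extremal Theorem}
For a gate $g$ in layer $j$, \emph{level $i$ below $g$} is the set of gates in layer $j-i$ that have a path to $g$. Suppose that $g$ is regular and $j\ge2$, with inputs $g_1,\dots,g_K$. A gate is \emph{shared} for $g$ if it has paths to two different $g_i$. Define two integers:
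\begin{itemize}
\item $s(g)$ is the first level containing an irregular gate, or $j-1$ if there is none;
\item $r(g)$ is the largest $r\le s(g)$ such that levels $1,\dots,r$ contain no shared gate.
\end{itemize}
Thus $1\le r(g)\le s(g)\le j-1$, and all gates at levels less than $s(g)$ are majority gates.

\begin{theorem}[Recursive majority is optimal]
\label{thm:majority}
Every gate $g$ in layer $j$ of a layered circuit has $e(g)\ge\nu_j$. If $g$ is regular and $j\ge2$, then moreover
\begin{align}
\sigma(g)&\ge\mu\sum_{i=1}^K\sigma(g_i),
\label{eq:propagate}\\
\sigma(g)&\ge\delta\,\alpha^{2r(g)+1}\qquad\text{if }r(g)<j-1 .
\label{eq:sharing}
\end{align}
\end{theorem}

\begin{proof}
We use induction on $j$, over all circuits and input pairs. Layer $1$ is immediate, and Lemma~\ref{lem:irregular} covers irregular gates. It suffices to prove \eqref{eq:propagate} and~\eqref{eq:sharing}. Write
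\[
r=r(g),\qquad s=s(g),\qquad p=\nu_r,\qquad
\eta=\nu_{j-1}-p\in[0,\nu\lambda^r],\qquad
\Sigma=\sum_i\sigma(g_i)\ge0 .
\]

\emph{(Monotone form of the noise)}
If $I$ indicates that the intended value of gate $h$ is wrong, we may represent the indicator that its output is wrong as
\[
\omega_h\vee(I\wedge\omega_h'),\qquad
\omega_h\sim\mathrm{Bern}(\delta),\quad
\omega_h'\sim\mathrm{Bern}\big(\theta/(1-\delta)\big),
\]
with all noise variables independent. A majority gate acts on error indicators as a majority, whatever $X$ is. So the errors at levels up to $s$ are nondecreasing functions of the noise at those levels and of the intended errors at level $s$.

\emph{(Separating the independent part)}
Condition on $X$ and on the intended errors at level $r$. The gates $g_i$ then err independently, with probabilities $x_i$ that are nondecreasing in those intended errors. If all of those intended values are right, $x_i$ is the error of a circuit of depth $r$, so $x_i\ge p$ by induction. If all are wrong, symmetry gives $x_i\le1-p$. Thus $x_i\in[p,1-p]$ always.

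Using fresh independent uniform variables $\xi_i\in[0,1]$, let
\[
F_i=\mathbf 1\Big\{\xi_i+\frac{x_i-p}{1-2p}>1\Big\}.
\]
The errors of the $g_i$ have the same joint law as the $F_i$ passed through independent copies of BSC$(p)$. Hence $e(g)=\E f(|F|)$, where $f(l)$ is $\Phi$ with $l$ arguments equal to $1-p$ and the others equal to $p$.

By~\eqref{eq:tie}, every increment of $f$ is at least $f(1)-f(0)=(1-2p)a(p)$. The second increment exceeds the first by $(1-2p)^2b(p)$. Therefore
\[
f(l)\ge\phi(p)+l(1-2p)a(p)+(1-2p)^2b(p)\,\mathbf 1\{l\ge2\}.
\]
Also $(1-2p)\E|F|=\Sigma+K\eta$. On $[p,\nu]$ we have $b\le b(p)(\nu/p)^{k-1}\le b(p)(1+K\lambda^r)$, so Taylor's theorem gives
\[
\nu_j=\phi(p+\eta)\le\phi(p)+Ka(p)\eta+\binom K2b(p)\eta^2(1+K\lambda^r).
\]
Subtracting, we obtain
\begin{equation}
\sigma(g)\ge a(p)\Sigma+b(p)\Gamma,\qquad
\Gamma=(1-2p)^2\,\PP(|F|\ge2)-\binom K2\eta^2(1+K\lambda^r).
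\label{eq:onestep}
\end{equation}
Note that $a(p)\ge\alpha$ and $a(p)/(3\delta)\le b(p)\le a(p)/(2\delta)$. If $r=j-1$, then $\eta=0$ and we are done. Assume $r<j-1$.

\emph{(Case 1: $\Sigma\ge K^2\delta\lambda^{2r}$)}
Here
\[
-b(p)\Gamma\le\frac{a(p)}{2\delta}\cdot\frac{K^2}{2}\,\nu^2\lambda^{2r}(1+K\lambda)\le\frac{a(p)\Sigma}{3}.
\]
Consequently
\begin{equation}
\sigma(g)\ge\mu\Sigma\ge\mu K^2\delta\lambda^{2r},
\label{eq:case1}
\end{equation}
which implies both claims.

\emph{(Case 2: $\Sigma<K^2\delta\lambda^{2r}$)}
We first show that
\begin{equation}
s>r\qquad\text{and}\qquad\nu_{j-1}-\nu_s\le\nu\lambda^{3r/2}.
\label{eq:deep}
\end{equation}
This is clear if $s=j-1$. Otherwise level $s$ contains an irregular gate. Lemma~\ref{lem:irregular}, the inductive form of~\eqref{eq:propagate} and Lemma~\ref{lem:numbers} give
\[
\kappa\mu^{s-1}\le\Sigma<K^2\delta\lambda^{2r}\le\kappa\mu^{3(r-1)/2}.
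\]
So $2s>3r-1$, that is, $s\ge3r/2$, and \eqref{eq:deep} follows. In particular, level $r+1$ contains a shared gate.

Let $\PP^*$ be the law obtained by making every intended value at level $s$ right. By monotonicity, $\PP(|F|\ge2)\ge\PP^*(|F|\ge2)$. Under $\PP^*$, the $F_i$ are nondecreasing functions of independent variables. Induction at depth $s$ gives
\[
\PP^*(F_i=1)\ge\rho:=\frac{\nu_s-p}{1-2p}.
\]
Call a pair $(H,\iota)$ \emph{admissible} if $H$ is a set of gates at levels $r+1,\dots,s$, the hypothesis of Lemma~\ref{lem:correlation} holds under $\PP^*$, and $|H|\iota\le K\lambda^r$.

For such a pair put $y=K^2\rho+2|H|\iota$. Lemma~\ref{lem:numbers} gives $K^2\sqrt\lambda\le0.71$ and $K^4\sqrt\lambda\le6.4$, and hence
\[
y+K\lambda^r\le1.01K^2\lambda^r\le\lambda^{r/2}\le0.08 .
\]
By~\eqref{eq:deep}, $\eta^2-(\nu_s-p)^2\le2\nu^2\lambda^{5r/2}$. Lemma~\ref{lem:correlation} and $1/(1+y)\ge1-y$ now yield
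\begin{align}
\Gamma&\ge0.9\,\delta|H|\iota^2-\binom K2\Big[\eta^2-(\nu_s-p)^2+\eta^2(y+K\lambda^r)\Big]\nonumber\\
&\ge0.9\,\delta|H|\iota^2-\tfrac32K^2\nu^2\lambda^{5r/2}\nonumber\\
&\ge0.9\,\delta|H|\iota^2-0.02\,\delta\alpha^{2r}.
\label{eq:gamma}
\end{align}
The last step uses $\lambda^{5r/2}\le\alpha^{2r}(1.03K^2\sqrt\lambda)^r\le1.03K^2\sqrt\lambda\,\alpha^{2r}$ and $\delta\le10^{-3}$.

\emph{(One shared gate makes $\Gamma$ positive)}
Let $h$ be a shared gate at level $r+1$, and fix a path of $r$ steps from $h$ to some $g_i$. Under $\PP^*$, compare the lower run $\omega_h=0$ with the upper run $\omega_h=1$, all other noise being equal. They differ at $h$ whenever $h$ is right in the lower run. This has probability at least $1-e(h)\ge1/2$.

Suppose they differ at a gate $v$ of the path. Condition on the noise of $v$ and of all earlier layers. In the lower run, the other $2k$ inputs of the next gate err independently, with probabilities in $\{\delta,1-\delta\}$. If they tie, the intended values of the next gate differ in the two runs, and its outputs then differ with probability $\theta$. By~\eqref{eq:tie}, the difference survives each step with probability at least $\alpha$.

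Thus $\omega_h$ raises the error probability of $g_i$, and hence the probability of $F_i=1$, by at least $\alpha^r/2$. This holds for two indices $i$, so $(\{h\},\alpha^r/2)$ is admissible. Then \eqref{eq:gamma} gives $\Gamma\ge0.2\,\delta\alpha^{2r}$. Substituting this back into~\eqref{eq:gamma} gives $\Gamma\ge0.8\,\delta|H|\iota^2$. By~\eqref{eq:onestep},
\begin{equation}
\sigma(g)\ge\alpha\Sigma+\frac\alpha4|H|\iota^2
\qquad\text{for every admissible }(H,\iota).
\label{eq:case2}
\end{equation}
The pair $(\{h\},\alpha^r/2)$ proves both claims.
\end{proof}

\medskip\noindent\textit{Interpretation.}
The proof never shows that all correlations are harmful. It shows that any helpful effect is smaller than the cost of the first departure from the tree, whether that departure is a different gate function or a shared gate.

\subsection{Nearly Optimal Circuits Are Wide}

\begin{theorem}[Width of a nearly optimal circuit]
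\label{thm:width}
There is $c_0=c_0(K,\delta)\in(0,\kappa]$ with the following property. Let $g$ lie in layer $j>\tau\ge1$, with $\sigma(g)<c_0\eps_\tau$. Then every gate at levels $0,\dots,\tau$ below $g$ is regular and has error at most $0.01$, and level $\tau$ contains more than $K^\tau/2$ gates.
\end{theorem}

\begin{proof}
Levels are measured from $g$.

\emph{(Regularity)}
We have $\eps_\tau\le\lambda^{2\tau}\le\mu^{3\tau/2}$. An irregular gate within $\tau$ levels would give $\sigma(g)\ge\kappa\mu^\tau$, so there is none. By~\eqref{eq:propagate}, every gate $v$ at level $i\le\tau$ satisfies
\begin{equation}
\sigma(g)\ge\mu^i\sigma(v).
\label{eq:down}
\end{equation}
Hence $\sigma(v)\le c_0$ and $e(v)\le0.01$.

\emph{(No short cycles)}
Suppose that a gate $v$ at level $i$ has a shared gate at level $i+l\le\tau$, where $l\le\lceil\tau/2\rceil$. Then $r=r(v)\le l-1\le\tau/2$. By \eqref{eq:sharing} and~\eqref{eq:down},
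\[
\sigma(g)\ge\delta\mu^{i+2r+1}\ge\delta\mu^{3\tau/2}\ge\delta\eps_\tau,
\]
a contradiction. So, within levels $0,\dots,\tau$, the first $\lceil\tau/2\rceil$ levels below any gate form a tree.

\emph{(A narrow level forces many shared gates)}
Suppose that level $\tau$ has at most $K^\tau/2$ gates. Let $W(v)$ count its gates that have a path to $v$, and let $H(v)$ be the set of its gates that are shared for $v$. If $v$ has inputs $v_1,\dots,v_K$, then $W(v)\ge\sum_lW(v_l)-K|H(v)|$. Iterating from $g$,
\[
K^\tau/2\le K^\tau-W(g)\le\sum_{i<\tau}K^{i+1}\max_{v\text{ at level }i}|H(v)| .
\]
So some $v$ at a level $i$ has $|H(v)|\ge2^{-i-2}K^\ell$, where $\ell=\tau-i-1\ge r(v)$. We claim that
\begin{equation}
\sigma(v)\ge c\,2^{-i}\eps_\ell ,
\label{eq:claim}
\end{equation}
with $c$ independent of $c_0$. Since $\mu/2\ge\eps_1$, \eqref{eq:down} then gives $\sigma(g)\ge c\,\eps_\tau$. This is a contradiction for small $c_0$.

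If $v$ falls under Case~1 of the preceding proof, \eqref{eq:claim} follows from~\eqref{eq:case1}. Suppose it falls under Case~2.

\emph{(Adding the contributions)}
For each $h\in H(v)$, fix paths of $\ell$ steps from $h$ to two different inputs of $v$. The gates that follow $h$ on these two paths have at most $4k$ other inputs. Join $h$ to those of them that lie in $H(v)$. The resulting graph has average degree at most $8k$, so it has an independent set $H$ with $|H|\ge|H(v)|/(8k+1)$.

Work under the law $\PP^*$ for $v$. Fix $h\in H$ and the other variables $\omega_{h'}$, $h'\in H$, and compare the runs $\omega_h=0$ and $\omega_h=1$. They differ at $h$ if $\omega_h'=0$, which has probability at least $\delta$. By the choice of $H$, the other inputs of the next gate on either path still have unconditioned noise. So the intended values of that gate differ with probability at least $\delta\alpha$.

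Split the remaining $\ell-1$ steps into two segments of at most $\lceil\tau/2\rceil$ steps each. For each segment, condition on all noise in the layers before its first gate. The gates from that layer onward that feed its last gate form a tree. At the $l$th step, the other inputs therefore err independently, with probabilities in $[\nu_l,1-\nu_l]$. By~\eqref{eq:tie} and monotonicity, a difference of intended values survives a segment of $l'$ steps with probability at least
\[
\prod_{l=1}^{l'}a(\nu_l)\ge c\,(\lambda/K)^{l'} .
\]
The inequality holds because $\nu_l\to\nu$ geometrically. The output of the last gate of the path then differs with probability $\theta$.

Thus the hypothesis of Lemma~\ref{lem:correlation} holds with $\iota=c(\lambda/K)^\ell$ for some $c\le1$. Also $|H|\iota\le K^{\ell+1}(\lambda/K)^\ell\le K\lambda^{r(v)}$, so $(H,\iota)$ is admissible. Since $K^\ell(\lambda/K)^{2\ell}=\eps_\ell$, inequality~\eqref{eq:case2} gives~\eqref{eq:claim}.
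\end{proof}

\section{Distortion Limit and Gate-Budget Law}
\label{sec:limits}

\subsection{Converse for an Arbitrary Front End}
Write $w_*=1-2\Dsh>0$ and $c_1=c_0w_*^2/160$.

\begin{theorem}[Depth and width converse]
\label{thm:converse}
Every receiver with $d$ clocked stages has $D\ge D_d$. If $1\le\tau<d$ and layer $d-\tau$ has fewer than $w_*^3K^\tau T/512$ gates, then $D\ge D_d+c_1\eps_\tau$.
\end{theorem}

\begin{proof}
\emph{(Reduction to two input vectors)}
Let $\chi_t=(-1)^{X_t}$, $\pi_t(U)=\E[\chi_t\mid U]$ and $w_t=\E|\pi_t(U)|$. The best reliable estimate of $X_t$ from $U$ has error $(1-w_t)/2$. Hence the average $\bar w$ of the $w_t$ is at most $w_*$.

Suppose $w_t>0$. Since $\E\pi_t=0$, the functions $2\pi_t^+/w_t$ and $2\pi_t^-/w_t$ are probability densities with respect to the law of $U$. Draw $U_0$ and $U_1$ independently from them. Let $e(h;U_0,U_1)$ be the error of gate $h$ for this input pair, before orientation. The noise of the clocked stages is independent of $(X^T,U)$, so
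\begin{equation}
\E\big[\chi_t(-1)^h\big]=w_t\,\E\big[1-2e(h;U_0,U_1)\big].
\label{eq:pair}
\end{equation}
Put $\bar\sigma_t=\E\,e(\hat X_t;U_0,U_1)-\nu_d$, or $\bar\sigma_t=0$ if $w_t=0$. Applying~\eqref{eq:pair} to the output gates gives
\begin{equation}
D=D_d+\big(\tfrac12-\nu_d\big)(w_*-\bar w)+\frac1T\sum_tw_t\bar\sigma_t .
\label{eq:split}
\end{equation}
Theorem~\ref{thm:majority} shows that $e(\hat X_t;U_0,U_1)\ge\nu_d$ for every pair. This proves the first claim.

\emph{(Many outputs need many gates)}
Suppose $D<D_d+c_1\eps_\tau$. By~\eqref{eq:split}, $\bar w\ge3w_*/4$, so at least $w_*T/2$ indices have $w_t\ge w_*/4$. Again by~\eqref{eq:split}, at most $w_*T/4$ of them have $\bar\sigma_t>c_0\eps_\tau/10$. Call the remaining ones \emph{good}.

For a good $t$, Markov's inequality shows that $e(\hat X_t;U_0,U_1)<\nu_d+c_0\eps_\tau$ with probability at least $0.9$. Theorem~\ref{thm:width} applies to each such pair. In particular, level $\tau$ below $\hat X_t$ has more than $K^\tau/2$ gates.

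\emph{(Each gate serves few outputs)}
Let $h$ be one of these gates. The later gates on a path from $h$ to $\hat X_t$ are majorities of literals, and the signs of those literals determine the orientation of $h$ from that of $\hat X_t$. So $h$ has the same orientation for all the pairs just considered, and its oriented error for them is at most $0.01$. By~\eqref{eq:pair},
\[
\big|\E[\chi_t(-1)^h]\big|\ge w_t(0.9\cdot0.98-0.1)\ge w_*/8 .
\]
The $\chi_t$ are orthonormal. By Bessel's inequality, one gate satisfies this bound for at most $64/w_*^2$ indices $t$. Layer $d-\tau$ therefore has at least $(w_*T/4)(K^\tau/2)(w_*^2/64)$ gates.
\end{proof}

\subsection{Achievability Without Reliable Components}
A full tree on $K^\tau$ noisy copies of a bit reduces their excess error only by a factor of order $\lambda^\tau$. A deeper network of the same width reaches $\eps_\tau$.

\begin{lemma}[Output stage]
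\label{lem:output}
For all large $\tau$ and $3\tau\le L\le4\tau$, there is a layered majority circuit of depth $L$ and width $K^\tau$ with the following property. If its $K^\tau$ inputs are copies of a bit, wrong independently with a common probability $q\in[\delta,0.06]$, then the error of a designated output is within $\tau^C\eps_\tau$ of $\nu$.
\end{lemma}

\begin{lemma}[Codes with small Boolean decoders]
\label{lem:codes}
Let $N$ be a large power of two. There are codes using the channel $N$ times, with noiseless decoders of at most $N(\log N)^C$ two-input gates, that do either of the following:
\begin{enumerate}
\item[(a)] convey at least $N(\Cch-N^{-c})$ bits with block error at most $2^{-N^c}$, under any prescribed message distribution;
\item[(b)] attain distortion at most $\Dsh+N^{-c}$ on $T=\lceil N/n\rceil$ samples.
\end{enumerate}
\end{lemma}

These are proved in Appendices~\ref{app:output} and~\ref{app:codes}. The second is an assembly of known constructions.

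\begin{proposition}[Noisy implementation of a decoder]
\label{prop:implement}
Suppose a code has distortion $D'$ and a noiseless decoder with two-input gates, in which gates, inputs and outputs number $S$ in total. For all large $\tau$ and $3\tau\le L\le4\tau$, there is a fully noisy receiver with $L+1$ clocked stages, at most $CS(\tau+\log S)+(L+1)K^\tau T$ gates, and
\[
D\le\nu+(1-2\nu)D'+\tau^C\eps_\tau .
\]
The receiver can be made fully clocked if $S$ is replaced by $CS^2$.
\end{proposition}

\begin{proof}
Replace each wire by a bundle of $J$ wires, using fan-out for the inputs. Replace each gate by two rows of $J$ noisy gates. In the first row, each gate applies the original function to independently and uniformly chosen wires of the input bundles. In the second, each gate takes the majority of three independently and uniformly chosen wires of the first row.

Suppose at most a fraction $0.05$ of each input bundle disagrees with the noiseless computation. Over the wiring and the noise, the first row has independent errors of probability at most $0.101$. If their fraction is at most $0.11$, the second row has independent errors of probability at most $3(0.11)^2+\delta<0.04$. By Hoeffding's inequality, the bound $0.05$ is preserved except with probability $2e^{-cJ}$. With $J=\lceil C(\tau+\log S)\rceil$, it holds for all bundles except with probability $\eps_\tau$.

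For each noiseless decision $V_t$, add a layer of $K^\tau$ gates, each copying an independently and uniformly chosen wire of its bundle. Follow it by the circuit of Lemma~\ref{lem:output}. Given the source, the channel outputs and bundles that satisfy the bound, the copies have i.i.d.\ errors with probability in $[\delta,0.06]$. So $\hat X_t\ne V_t$ with conditional probability within $\tau^C\eps_\tau$ of $\nu$. The distortion bound thus holds on average over the wiring, and hence for some fixed wiring.

For the last claim, first make the decoder layered, with all outputs in the last layer, by inserting $O(S^2)$ identity gates. The construction preserves layering.
\end{proof}

\subsection{Matched Characterization}

\begin{theorem}[Exact distortion limit]
\label{thm:limit}
For every $d\ge1$, the infimum of the distortion over general receivers with $d$ clocked stages is $D_d$, and budget $K^d$ suffices to approach it. The infimum over fully clocked receivers of depth at least $d$ lies in $[D_d,D_\infty]$. As $d\to\infty$, both infima tend to
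\[
\boxed{\,D_\infty=\nu+(1-2\nu)\Dsh .\,}
\]
\end{theorem}

\begin{proof}
The lower bounds are in Theorem~\ref{thm:converse}. Fix a code with distortion arbitrarily close to $\Dsh$. For the first upper bound, decode it in the front end and send each decision through its own majority tree of depth $d$. For the second, apply the fully clocked form of Proposition~\ref{prop:implement} and let $\tau\to\infty$.
\end{proof}

\begin{theorem}[Gate-budget law]
\label{thm:budget}
Let $D^*(m)$ be the infimum of the distortion over fully noisy receivers with budget $m$ and at least $3\log_Km$ clocked stages. For all large $m$,
\[
\boxed{\,c\,m^{-\gamma}\ \le\ D^*(m)-D_\infty\ \le\ m^{-\gamma}(\log m)^C .\,}
\]
The same bounds hold with general receivers in place of fully noisy ones.
\end{theorem}

\begin{proof}
\emph{(Converse)}
Let $\tau$ be least with $w_*^3K^\tau>512m$. Then $\eps_\tau\ge cm^{-\gamma}$, and $\tau<d$ for large $m$. Theorem~\ref{thm:converse} gives $D\ge D_d+cm^{-\gamma}$. Moreover,
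\[
D_\infty-D_d\le\lambda^d\le m^{-3\log_K(1/\lambda)}=o(m^{-\gamma}),
\]
because $\lambda<1/K$.

\emph{(Achievability)}
Apply Lemma~\ref{lem:codes}(b) with $N$ polynomial in $m$, large enough that $D'\le\Dsh+m^{-\gamma}$. Let $L=\lceil3\log_Km\rceil$, and let $\tau$ be greatest with $(L+1)K^\tau\le m/2$. For large $m$ we have $3\tau\le L\le4\tau$ and $\eps_\tau\le m^{-\gamma}(\log m)^C$. Proposition~\ref{prop:implement} gives the stated distortion with $(\log m)^C+m/2\le m$ gates per sample.
\end{proof}

\medskip\noindent\textit{Interpretation.}
For these deep receivers, there is no finite budget beyond which only the channel matters. An unlimited reliable front end improves neither the limit nor the exponent. Channel and source decoding cost only polylogarithmically many gates per sample, and the rest of the budget goes into placing the decisions on single wires.

\section{Examples}
\label{sec:examples}

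\subsection{Three-Input Gates}
For $K=3$, solving $\phi(\nu)=\nu$ gives
\[
\nu=\frac12\Big(1-\sqrt{\frac{1-6\delta}{1-2\delta}}\Big),\qquad
\lambda=6\delta,\qquad
\gamma=1+2\log_3\frac1{6\delta}.
\]
At $\delta=10^{-3}$, $\gamma\approx10.3$. If $Y=X$ and $n\Cch\le1$, then $\Dsh=h_2^{-1}(1-n\Cch)$, so $D_\infty$ is explicit.

\begin{remark}[A depth hypothesis is necessary in general]
Let $Y=X$ and $n=1$, over a BSC$(\pch)$ with $\pch<1/2$. Then $\Dsh=\pch$, and uncoded transmission followed by one gate attains $D_1<D_\infty$. So Theorem~\ref{thm:budget} would be false with no condition on depth.
\end{remark}

\begin{remark}[Where layering is used]
Take two independent majority trees of depth $j$. Let a third tree of depth $j$ compute, from $X$ and the output of the first, whether that output is wrong. A noisy multiplexer controlled by the third tree then has error exactly $\nu_{j+1}$. This circuit is not layered, and it shows that Lemma~\ref{lem:irregular} fails without layering. We do not know whether a non-layered circuit whose input--output paths all have length at least $d$ can have error below $\nu_d$.
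\end{remark}

\subsection{The Bit Error Rate of Faulty Decoders}
For ordinary data transmission, the channel noise can replace the depth hypothesis.

\begin{corollary}[Error floor of clocked decoders]
\label{cor:ber}
Let fair bits be sent at a fixed rate $1/n<1-h_2(\pch)$ over a BSC$(\pch)$ with $\nu<\pch<1/2$, each channel output being one wire. Let $P_{\mathrm b}(m)$ be the infimum of the bit error rate over all codes and all fully clocked decoders with budget $m$, of any depth. For all large $m$,
\[
\nu+c\,m^{-\gamma}\ \le\ P_{\mathrm b}(m)\ \le\ \nu+m^{-\gamma}(\log m)^C .
\]
\end{corollary}

\begin{proof}
\emph{(Achievability)}
Lemma~\ref{lem:codes}(a) gives block error at most $m^{-\gamma}$ with $N\le(\log m)^C$. Apply the fully clocked form of Proposition~\ref{prop:implement}, with $L$ and $\tau$ as in the achievability proof of Theorem~\ref{thm:budget}.

\emph{(Converse)}
Let the decoder have depth $d$. Let $\tau$ be least with $K^\tau>512(m+n)$, and take $J>\tau$. The channel has the same law as a BSC$(p')$, with $p'\ge\pch-\nu$, followed by a separate majority tree of depth $J$ for each use. Count these trees as part of the receiver. It now has $d+J$ clocked stages, its input $U$ is the output of the BSC$(p')$, and $w_*=1$.

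If $d\ge\tau$, layer $d+J-\tau$ has at most $(m+n)T$ gates. Theorem~\ref{thm:converse} gives $D\ge\nu_{d+J}+c_1\eps_\tau$.

If $d<\tau$, fix $t$ and draw $U_0,U_1$ independently from the laws of $U$ given $X_t=0$ and $X_t=1$. Then $\PP(\hat X_t\ne X_t)=\E\,e(\hat X_t;U_0,U_1)$. If no tree root has a path to $\hat X_t$, this equals $1/2$. Otherwise fix such a root and path. With probability at least $p'$, the vectors $U_0,U_1$ agree at the input of that tree, so its root has error $1/2$ and slack at least $\kappa$.

In that event, follow the path back from $\hat X_t$ to the first gate that is irregular or is the root. Lemma~\ref{lem:irregular} and~\eqref{eq:propagate} give $\sigma(\hat X_t)\ge\kappa\mu^\tau\ge\kappa\eps_\tau$. All other pairs have nonnegative slack. Hence $D\ge\nu_{d+J}+p'\kappa\eps_\tau$.

In both cases, let $J\to\infty$ and use $\eps_\tau\ge cm^{-\gamma}$.
\end{proof}

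\section{Conclusion}
For equiprobable binary tasks, odd fan-in and gate noise at most $10^{-3}$, the best deep clocked receiver performs exactly like an ideal Shannon decoder followed by a BSC$(\nu)$. Its excess distortion at budget $m$ has the exact exponent $\gamma$. Both facts follow from the optimality of the majority tree among all layered circuits and from the cost of each departure from that tree.

The main remaining question is whether wires that skip layers can lower the floor. Even fan-in, noise up to the threshold of the majority recursion, and losses that couple several output bits also require arguments beyond those given here.

\appendices

\section{Analysis of the Output Stage}
\label{app:output}

\begin{proof}[Proof of Lemma~\ref{lem:output}]
Label the wires of each layer by words of length $\tau$ over $\{1,\dots,K\}$, and use de Bruijn wiring: gate $w_1\cdots w_\tau$ reads the $K$ wires $w_2\cdots w_\tau v$ of the preceding layer. A backward path of $i$ steps is specified by the $i$ letters it appends. For $i\le\tau$, distinct paths from one gate have distinct endpoints, so they form a tree.

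Let $\Psi$ map $[0,1]^{K^\tau}$ to itself by applying $\Phi$ along this wiring, and let $E_j$ be the vector of error indicators in layer $j$. Given the earlier layers, $E_j$ has independent coordinates with mean vector $\Psi(E_{j-1})$. For $j=0$ the mean vector is $(q,\dots,q)$.

\emph{(Large deviations are rare)}
Consider a tree with independent binary leaves of mean at most $0.06$. Let $y_i$ be the random value obtained at height $i$ by applying $\Phi$ recursively. Suppose all values at height $i$ have $L^r$ norm at most $0.06$, where $r\ge1$. A union bound over sets of $k+1$ inputs, independence and Minkowski's inequality give
\[
\|y_{i+1}\|_r\le\delta+4^k(0.06)^{k+1}\le0.0154 .
\]
Since $y_{i+1}\le1$, it follows that $\|y_{i+1}\|_{1.4r}\le0.0154^{1/1.4}<0.06$. By induction and Markov's inequality,
\begin{equation}
\PP(y_i>0.12)\le2^{-1.4^i}.
\label{eq:tail}
\end{equation}
Let $i_0=O(\log\tau)$ be least with $1.4^{i_0}\ge\tau^2$. Call layer $j$ \emph{calm} if every coordinate of $\Psi^{i_0}(E_j)$ is at most $0.12$.

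Condition on a calm layer $j$. The entries of $E_{j+i_0+1}$ that enter one coordinate of $\Psi^{i_0}(E_{j+i_0+1})$ are independent, because $2i_0+1\le\tau$. Their means are at most $\phi(0.12)<0.06$, so \eqref{eq:tail} applies. For layers $0,\dots,i_0$ it applies without conditioning. Thus all layers are calm except with probability
\[
\zeta=(L+1)K^\tau2^{-\tau^2}.
\]

\emph{(Replacing one coordinate at a time)}
Let $G_i$ be the designated coordinate of $\Psi^i$. The output error is $\E\,G_0(E_L)$, while $G_L(q,\dots,q)=\phi^L(q)$. We pass from the second quantity to the first as follows. For $j=0,\dots,L$, replace the mean vector of layer $j$ in the argument of $G_{L-j}$ by $E_j$, one coordinate at a time. The steps join because $G_{L-j}(\Psi(E_{j-1}))=G_{L-j+1}(E_{j-1})$.

Let $x$ be an intermediate vector for layer $j$. Each coordinate of $\Psi^{i_0}$ is multilinear, so $\Psi^{i_0}(x)$ is the conditional mean of $\Psi^{i_0}(E_j)$ given what has been revealed. By Markov's inequality, $\Psi^{i_0}(x)\le0.13$ in all coordinates except with probability $100\zeta$.

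The next coordinate $h$ is revealed as $1$ with conditional probability at least $\delta$. By monotonicity, except with probability $100\zeta/\delta$, the bound $0.13$ therefore holds for every value of $x_h\in[0,1]$. This event is determined before $h$ is revealed. The exceptional events contribute $o(\eps_\tau)$ over all the steps.

Outside them, the coordinates of $\Psi^i(x)$ lie in $[\nu_i,\phi^{i-i_0}(0.13)]$ for $i\ge i_0$. Both endpoints converge geometrically to $\nu$, since $\phi$ is convex on $[0,1/2]$ and $\phi(0.13)<0.07$. So they are within $1/\tau$ of $\nu$ once $i\ge C\log\tau$.

\emph{(Second-order terms)}
In each replacement, the first-order Taylor term has conditional mean zero. The expected change is thus at most the supremum of $|\partial_h^2G_i|$ over the vectors just described, where $i=L-j$.

The function $G_i$ is the multilinear polynomial of a tree of depth $i$, with the variables of paths that end at the same wire identified. Hence $\partial_h^2G_i$ is a sum over ordered pairs of distinct paths ending at $h$. Two such paths agree in their last $\tau$ letters, so their longest common prefix has length $l<i-\tau$. Over all $h$, there are at most $K^{2i-\tau-l}$ pairs with a given $l$.

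The term of a pair is a product of one mixed second derivative of $\Phi$ and $2i-l-2$ first derivatives. Each factor has absolute value at most $1$. All but $O(\log\tau)$ of the first derivatives equal $\lambda/K+O(1/\tau)$. As $i\le4\tau$, the term is at most $\tau^C(\lambda/K)^{2i-l}$ in absolute value. The total for given $i$ and $l$ is at most
\[
\tau^CK^{-\tau}\lambda^{2i-l}\le\tau^CK^{-\tau}\lambda^{2\tau}=\tau^C\eps_\tau .
\]
There are $O(\tau^2)$ choices of $(i,l)$. Finally, $|\phi^L(q)-\nu|\le\tau^C\lambda^{L}\le\tau^C\eps_\tau$, because $L\ge3\tau$ and $\lambda\le1/K$.
\end{proof}

\section{Codes With Small Boolean Decoders}
\label{app:codes}
We use the following result of Mondelli, Hassani, and Urbanke~\cite[Sec.~IV]{MHU}. There are absolute constants $c',C'>0$ such that, for every binary-input symmetric channel $W$ and every power of two $N$, at least $N(I(W)-C'N^{-c'})$ of the $N$ synthetic polar channels have Bhattacharyya parameter $Z\le2^{-N^{c'}}$.

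\begin{proof}[Proof of Lemma~\ref{lem:codes}]
\emph{(Channel code)}
We combine Gallager's input mapping~\cite{Gallager} with multilevel coding~\cite{IH}. Let $\ell=\log_2N$. Round a capacity-achieving input law to multiples of $1/N$, which loses $O(\ell/N)$ in mutual information. Generate this law by a step function of a uniform $\ell$-bit integer $B_1\cdots B_\ell$.

Let $R$ denote the channel output. Add an independent uniform dither, known at both ends, to each $B_i$. The channel from $B_i$ to $(R,B^{i-1})$ becomes symmetric, with capacity $I(B_i;R\mid B^{i-1})$. These capacities sum to $\Cch-O(\ell/N)$. Use one polar code for each $i$, on the synthetic channels given by the quoted result, and decode the codes in order. The total rate is at least $\Cch-N^{-c}$.

Up to a common factor, each initial likelihood is a fixed nonnegative combination of lengths of intersections of integer intervals. Successive cancellation~\cite{Arikan} on unnormalized likelihoods uses $O(N\log N)$ additions, multiplications and comparisons of nonnegative numbers, and as many bit operations. In each of the $\ell$ levels of its recursion, the error in the logarithm of a likelihood at most doubles, apart from new rounding. Floating-point numbers of $O(\log N)$ bits therefore keep every likelihood within a factor $2$. The decoder has $N(\log N)^C$ gates.

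A first error at a given information bit requires the exact likelihood ratio of the wrong value to the right one to be at least $1/4$. Markov's inequality for the square root of this ratio bounds the probability by $2Z$. By symmetry, this does not depend on the message. A union bound and a suitable fixed choice of dither prove~(a).

\emph{(Source code)}
Let $V$ attain $\Dsh$. Both of its values have positive probability, since $\Dsh<1/2$. Take $c\le1/4$ in~(a). Encode only the first $T'=\lfloor(1-N^{-c/2})T\rfloor$ samples, and guess the others. Use an index $w$ of $\lceil T'I(Y;V)+T^{3/4}\rceil$ bits. For large $N$ it fits in the channel code.

Let $M$ be a uniformly random binary Toeplitz matrix with $\ell T'$ rows, and let $v$ be an independent uniform binary vector. Form codeword $w$ by comparing consecutive $\ell$-bit blocks of $Mw+v$ with a threshold. The codewords are pairwise independent. With a suitable threshold, each has i.i.d.\ letters whose law is within $1/N$ of $P_V$.

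Except with probability $o(1/T)$, the type of $Y^{T'}$ is within $T^{-1/3}$ of $P_Y$. For such a sequence, the method of types shows that a given codeword has joint type within $O(T^{-1/3})$ of $P_{YV}$ with probability at least
\[
2^{-T'I(Y;V)-O(T^{2/3}\log T)} .
\]
By Chebyshev's inequality, such a codeword exists except with probability $o(1/T)$. The encoder sends its index. The expected distortion given $Y^{T'}$ depends only on the joint type, so some fixed $(M,v)$ gives overall distortion at most $\Dsh+O(N^{-c/2})$.

Multiplication by $M$ is a polynomial product over $\mathbb F_2$, which takes $N(\log N)^C$ gates~\cite{Schoenhage}. Decreasing $c$ proves~(b).
\end{proof}

\end{document}
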